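# Optimization with approximation: the sharp constant for linear finite elements in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex semilinear Dirichlet problems on a polygon, with $L^2$ data, a nonlinearity of polynomial growth and a nonzero solution. Let $\varepsilon(N)$ be the smallest energy error attainable by linear finite elements with $N$ unknowns, over all triangulations, without any restriction on shapes or sizes. We prove that $N\varepsilon(N)$ has a positive limit. The limit is given by a cell problem and is explicit up to a factor $\sqrt3$. A gradient method on two nested spaces attains it: the sum of the dimensions over all iterations is $1+o(1)$ times the smallest dimension in which the final accuracy is possible. All statements are asymptotic for a fixed problem.

**Contents**

1. Introduction
2. Notation
3. Cell problems
4. Lower bound
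5. Gradient method

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, and let $X=H^1_0(\Omega)$ with $\langle v,w\rangle=\int_\Omega\nabla v\cdot\nabla w$ and norm $\|\cdot\|$. We minimize

$$f(x)=\tfrac12\|x\|^2+\int_\Omega\big(B(x)-gx\big),\qquad g\in L^2(\Omega),\tag{1}$$

where $b=B'$ is nondecreasing and, for some $C,p\geqslant0$,

$$|b(s)-b(t)|\leqslant C(1+|s|+|t|)^p|s-t|\qquad\forall s,t\in\mathbb R.\tag{2}$$

The minimizer $x^*$ solves $-\Delta x^*+b(x^*)=g$. We write $f^*=f(x^*)$ and exclude the trivial case $x^*=0$.

Semilinear problems motivate the manuscript [1], which studies iterations

$$x_{k+1}=x_k-t_kP_k\nabla f(x_k),\qquad X_0\subset X_1\subset\cdots\subset X,\tag{3}$$

with $P_k$ the orthogonal projector onto a finite element space $X_k$. The work is measured by $\sum_k\dim X_k$. Under abstract hypotheses, [1] bounds the work for accuracy $\varepsilon$ by $C\varepsilon^{-1/s}$, where $s$ is the best approximation rate, and seeks to reduce the influence of the condition number by acceleration.

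We ask for the smallest possible asymptotic value of $C$, when both the method and the meshes are free. Let $X(T)\subset X$ be the space of continuous piecewise affine functions on a triangulation $T$ of $\Omega$, and set

$$\varepsilon(N):=\inf\{f(v)-f^*\mid v\in X(T),\ \dim X(T)\leqslant N\},\qquad N(\varepsilon):=\min\{N\mid\varepsilon(N)\leqslant\varepsilon\}.$$

The infimum runs over **all** conforming triangulations. No method (3) with such spaces reaches accuracy $\varepsilon$ with work below $N(\varepsilon)$. For problem (1)–(2) we prove the following.

- There is a continuous function $\Psi$ on symmetric $2\times2$ matrices, independent of the problem, such that (Theorem 3)
$$\lim_{N\to\infty}N\varepsilon(N)=\alpha_f:=\frac14\Big(\int_\Omega\Psi(D^2x^*)\Big)^2\in(0,\infty).\tag{4}$$
- A method of the form (3), which uses only the data, reaches its final error $\varepsilon$ with (Theorems 2 and 3)
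$$\sum_k\dim X_k=(1+o(1))\,N(\varepsilon).\tag{5}$$
In this measure of work, finding the mesh and solving the nonlinear problem are asymptotically free. The condition number, and hence acceleration, affects only lower order terms.
- On every sequence of meshes attaining (4), the vertices and the squared error have the same limit distribution, proportional to $\Psi(D^2x^*)$ (Theorem 4).

The theory of adaptive finite elements provides optimal rates [2, 3, 4], optimal work for nonlinear problems [5, 6], and instance optimality [7, 8]. These results compare with bisection meshes and hold up to constant factors. Optimal mesh distributions for the Galerkin error were found in one dimension by Babuška and Rheinboldt [9]. For the optimization of node positions in higher dimensions see [10].

In the plane, optimal anisotropic meshes are well understood for the *interpolation* error of smooth functions [11, 12, 13]. The closest result is due to Mirebeau [14], who obtains sharp asymptotics for interpolation in $W^{1,p}$ among meshes with diameters $O(N^{-1/2})$. To our knowledge, neither the existence of the limit (4) nor a method satisfying (5) was known.

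Two difficulties separate (4) from the interpolation results. The Galerkin error is not a sum of independent element errors. Moreover, an arbitrary triangulation may contain so many long edges that cutting it into pieces multiplies the number of vertices. We deal with the first point by comparing a free and a clamped cell problem, as is customary for Euclidean optimization problems [15], and by the blow-up argument of [16]. For the second we select a scale at which long triangles have very small area, and then use Rippa's theorem [17] to clear them from the cut at negligible cost. The last step of the algorithm is a two-grid correction in the sense of Xu [18].

The proof is specific to linear elements in two dimensions. We obtain no rate for the terms $o(1)$, and we do not claim that the algorithm is efficient at practical tolerances.

## 2 Notation

All triangulations are finite and conforming. For a triangulation $T$ of a polygon, $S(T)$ is the space of continuous piecewise affine functions and $I_T$ is nodal interpolation. The number of interior vertices is $\nu(T)$, and $\nu(T,O)$ counts those in an open set $O$. Thus $\dim X(T)=\nu(T)$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$.

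Summing angles shows that $2\nu(T)\leqslant\#T$, and that at most $2\nu(T)$ triangles have three interior vertices. On a convex polygon with $\nu_\partial$ boundary vertices, $\#T=2\nu(T)+\nu_\partial-2$.

To *restrict* $T$ to a triangle or square $D$, we split each convex polygon $\tau\cap D$, $\tau\in T$, by diagonals. This gives at most five triangles for each $\tau$ and creates no vertex in the interior of $D$.

For a symmetric matrix $A$ let $q_A(y)=\frac12y^\top Ay$. Let $\sigma(y)=z+sy$ with $s\in\mathbb R\setminus\{0\}$. Since $q_A-s^2q_A\circ\sigma^{-1}$ is affine,

$$v\in S(T)\quad\Longrightarrow\quad q_A+s^2(v-q_A)\circ\sigma^{-1}\in S(\sigma T).\tag{6}$$

We always transport functions by this rule. It multiplies $\int|\nabla(v-q_A)|^2$ by $s^4$. For a triangle $\tau$ with edge vectors $E_1,E_2,E_3$, the formula for the moment of inertia and Weitzenböck's inequality give

$$\min_{\xi\in\mathbb R^2}\int_\tau|Ay-\xi|^2dy=\frac{|\tau|}{36}\sum_{i=1}^3|AE_i|^2\geqslant3^{-3/2}|\det A|\,|\tau|^2.\tag{7}$$

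An interior edge is *locally Delaunay* if the interpolant of $|y|^2$ is convex across it. Otherwise its two triangles form a strictly convex quadrilateral, and *flipping* the edge to the other diagonal strictly lowers the integral of that interpolant. We use the following result of Rippa [17].

**(F)** Flipping an edge that is not locally Delaunay, with the nodal values of $v$ kept fixed, does not increase $\int|\nabla v|^2$.

Let $\rho$ be the distance to the corners of $\Omega$, and $\rho_\tau=\max_\tau\rho$. If $w\in X$ and $\Delta w\in L^2(\Omega)$, then [19]

$$w\in C(\overline\Omega)\cap H^2_{\rm loc}(\Omega),\qquad\int_\Omega\rho|D^2w|^2\leqslant C\|\Delta w\|_\Omega^2.\tag{8}$$

This applies to $x^*$. On shape regular triangulations of $\Omega$ we have the standard weighted estimate [19, 20]

$$\|\nabla(w-I_Tw)\|_\tau^2\leqslant C\,\frac{(\operatorname{diam}\tau)^2}{\rho_\tau}\int_\tau\rho|D^2w|^2.\tag{9}$$

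For small $H>0$ we fix uniformly shape regular graded triangulations $M_H$, as in [20], with

$$\operatorname{diam}K\simeq H\rho_K^{3/4}\quad(K\in M_H),\qquad\#M_H\leqslant CH^{-2}.$$

Triangles touching a corner have diameter $\simeq H^4$. On the others $\rho\simeq\rho_K$. By (8), (9) and duality, the orthogonal projector $P$ onto any closed subspace containing $X(M_H)$ satisfies

$$\|x^*-Px^*\|\leqslant CH,\qquad\|x^*-Px^*\|_\Omega\leqslant CH\|x^*-Px^*\|.\tag{10}$$

By (2) and the Sobolev embedding, for $v,w$ in a bounded subset of $X$ and $\varphi\in X$,

$$\Big|\int_\Omega(b(v)-b(w))\varphi\Big|\leqslant C\|v-w\|_\Omega\|\varphi\|.\tag{11}$$

Hence $\nabla f$ is Lipschitz on bounded sets. The function $f$ is $1$-strongly convex, and

$$\tfrac12\|v-x^*\|^2\leqslant f(v)-f^*\leqslant\tfrac12\|v-x^*\|^2+C\|v-x^*\|_\Omega\|v-x^*\|.\tag{12}$$

The first inequality holds on $X$, the second on bounded sets.

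## 3 Cell problems

Let $Q_0$ be the unit square and $j\in\mathbb N_0$. The *free* cell problem is

$$G_j(A):=\inf\Big\{\tfrac12 4^j\|\nabla(v-q_A)\|_{Q_0}^2+4^{-j}\nu(T)\ \Big|\ T\text{ a triangulation of }Q_0,\ v\in S(T)\Big\}.$$

Boundary vertices are not counted. By (6), on any square $Q$ of side $2^jh$,

$$\inf_{T,v}\Big(\tfrac12\|\nabla(v-q_A)\|_Q^2+h^4\nu(T)\Big)=h^2|Q|\,G_j(A).\tag{13}$$

A *pattern of order $j$* on a triangle $K$ is a triangulation $\mathcal P$ of $K$ whose boundary vertices divide each side into $2^j$ equal parts. Let

$$E(\mathcal P,A):=\min\big\{\tfrac12\|\nabla(v-q_A)\|_K^2\ \big|\ v\in S(\mathcal P),\ v=q_A\text{ at the boundary vertices}\big\}.$$

Let $\mathcal D_j(K)$ be the finite set of patterns of order $j$ whose vertices have barycentric coordinates in $4^{-j}\mathbb Z$. The *clamped* cell problem is

$$F_j(K,A):=\frac1{|K|}\min_{\mathcal P\in\mathcal D_j(K)}\Big(4^jE(\mathcal P,A)+\tfrac12 4^{-j}\#\mathcal P\Big).\tag{14}$$

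The uniform subdivision of $K$ into $m^2$ triangles consists of images of $K$ under maps $y\mapsto z\pm y/m$. We denote by $\mathcal P^m$ the triangulation obtained by copying $\mathcal P$ into each of them. The copies (6) of the minimizer fit together continuously. Hence, with $E$ defined in the same way for $\mathcal P^m$,

$$E(\mathcal P^m,A)\leqslant m^{-2}E(\mathcal P,A),\qquad\#\mathcal P^m=m^2\#\mathcal P.\tag{15}$$

**Lemma 1.** *The functions $G_j$ and $F_j$ are continuous, and*

$$G_j(A)\leqslant G_{j+1}(A)\leqslant F_{j+1}(K,A)\leqslant F_j(K,A).$$

*Proof.* By the triangle inequality, $\sqrt{G_j}$ is Lipschitz. The function $F_j$ is the least of finitely many minima of positive definite quadratic problems, which depend continuously on $A$ and on the vertices of $K$.

Restriction to the four quarters of $Q_0$ and (13) give the first inequality. The last follows from (15) with $m=2$.

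To see that $G_j\leqslant F_j$ for every $j$, tile the plane with translates of $K$ and $-K$, and copy an optimal pattern and its minimizer by (6). The resulting $v-q_A$ is periodic, and the density of vertices is half that of triangles. The mean cost of the restrictions to translates of $Q_0$ is therefore $F_j(K,A)$. □

We define

$$\Psi(A):=\lim_{j\to\infty}G_j(A).$$

We shall show that $F_j(K,A)$ has the same limit. This requires turning a solution of the free problem into a pattern.

Fix $A$, and let $D$ be a square or a triangle. A *tame sequence on $D$ with value $\gamma$* consists of powers of two $h_i\to0$, triangulations $T_i$ of $D$, functions $v_i\in S(T_i)$, and a division of each $T_i$ into *long* and *short* triangles, with the following properties. Setting

$$e_i:=\frac{v_i-q_A}{h_i},\qquad\mu_i:=\tfrac12|\nabla e_i|^2dy+h_i^2\sum_{z\text{ interior vertex}}\delta_z,$$

we require $\limsup_i\mu_i(D)\leqslant\gamma|D|$ and

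$$\sum_{\tau\text{ long}}|\tau|=o(h_i^2),\qquad\sum_{\tau\text{ short}}\operatorname{diam}\tau=o(h_i^{-2}).\tag{16}$$

Restriction preserves (16), each piece inheriting the label of its triangle.

**Lemma 2.** *If $A$ is invertible, there is a tame sequence on $Q_0$ with value $\Psi(A)$. For every $A$ and every $\gamma>(|\det A|/3)^{1/2}$, there is one with value $\gamma$.*

*Proof.* Let $A$ be invertible and $R=8^i$. By (13) with $h=1$, there are a triangulation $T$ of $(0,R)^2$ and $v\in S(T)$ with

$$\tfrac12\int|\nabla(v-q_A)|^2+\nu(T)\leqslant\Psi(A)R^2+1.$$

The identity in (7) gives $\sum_\tau|\tau|(\operatorname{diam}\tau)^2\leqslant CR^2$, with $C$ depending on $A$.

For $\ell\in\{2^i,2^{i+1},\dots,2^{2i-1}\}$ let $\mathcal Q_\ell$ be the set of grid squares of side $\ell$ at distance at least $2\ell$ from the boundary. For $Q\in\mathcal Q_\ell$ put

$$d(Q):=\ell^2\sum_{\operatorname{diam}\tau>\ell}|\tau\cap Q|+\frac1\ell\sum_{\operatorname{diam}\tau\leqslant\ell,\ \tau\cap Q\neq\emptyset}\operatorname{diam}\tau.$$

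A triangle in the second sum has three interior vertices and meets at most nine squares. Summing geometric series in $\ell$ yields

$$\sum_\ell\sum_{Q\in\mathcal Q_\ell}d(Q)\leqslant C\sum_\tau|\tau|(\operatorname{diam}\tau)^2+C\nu(T)\leqslant CR^2.$$

So for one of the $i$ values of $\ell$, the inner sum is at most $CR^2/i$. The squares of $\mathcal Q_\ell$ have total area $(1-o(1))R^2$. Hence one of them satisfies

$$\tfrac12\|\nabla(v-q_A)\|_Q^2+\nu(T,Q)+\sqrt i\,d(Q)\leqslant(\Psi(A)+o(1))\,\ell^2.$$

Call $\tau$ long if $\operatorname{diam}\tau>\ell$. Restrict to $Q$, transport to $Q_0$, and set $h_i=1/\ell$. Then $\mu_i(Q_0)\leqslant\Psi(A)+o(1)$, and $d(Q)=o(\ell^2)$ gives (16).

For the second claim let $\lambda_1,\lambda_2$ be the eigenvalues of $A$. Interpolate $q_A$ on a rectangular grid along the eigenvectors, with spacings $a_1h_i$ and $a_2h_i$. The interpolant is affine on each rectangle. Halve the rectangles, restrict to $Q_0$, and call all triangles short. This sequence is tame with value

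$$\frac{\lambda_1^2a_1^2+\lambda_2^2a_2^2}{24}+\frac1{a_1a_2}.$$

The infimum over $a_1,a_2>0$ is $(|\det A|/3)^{1/2}$. □

**Lemma 3.** *If there is a tame sequence on $Q_0$ with value $\gamma$, then on every triangle $K$ there is one with value $\gamma$ and $\|e_i\|_K\to0$.*

*Proof.* We may assume $0\in K$. After adding constants and passing to a subsequence, $e_i\to e$ weakly in $H^1(Q_0)$ and strongly in $L^2(Q_0)$, and $\mu_i\to\mu$ weakly on $\overline{Q_0}$.

The mass of $\mu$ is at most $\gamma$. So the density of its absolutely continuous part is at most $\gamma$ on a set of positive measure. By Lebesgue differentiation there is an interior point $z$ such that the closed triangles $K_s=z+sK$ satisfy, as $s\to0$,

$$\mu(K_s)\leqslant(\gamma+o(1))|K_s|,\qquad\|\nabla e-\nabla e(z)\|_{K_s}^2=o(s^2).$$

Let $a_{i,s}$ be the affine function with the same mean and mean gradient as $e_i$ on $K_s$. Subtracting $h_ia_{i,s}$ from $v_i$ does not increase $\mu_i(K_s)$. We have $\limsup_i\mu_i(K_s)\leqslant\mu(K_s)$, and Poincaré's inequality gives

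$$\lim_i\|e_i-a_{i,s}\|_{K_s}^2\leqslant Cs^2\|\nabla e-\nabla e(z)\|^2_{K_s}=o(s^4).$$

For $s$ a power of two, restrict to $K_s$, transport to $K$, and replace $h_i$ by $h_i/s$. This preserves mass per unit area and, for fixed $s$, condition (16). It multiplies the squared $L^2$ norm of the normalized error by $s^{-4}$. A diagonal sequence with $s\to0$ has the required properties. □

**Lemma 4.** *If there is a tame sequence on a triangle $K$ with value $\gamma$ and $\|e_i\|_K\to0$, then $\inf_jF_j(K,A)\leqslant\gamma$.*

*Proof.* We drop the index $i$. Fix a small power of two $\theta$. Let $K'$ be the set of points of $K$ whose barycentric coordinates are all at least $\theta$, and let $\Gamma=\partial K'$. Let $U$ be the uniform subdivision of $K$ into $h^{-2}$ triangles. For small $h$, the triangle $K'$ is a union of triangles of $U$. Put $C_0=\operatorname{diam}K$. Limits are taken as $h\to0$ with $\theta$ fixed.

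*Step 1: position of the cut.* Choose $z$ uniformly in a disk around $0$, so small that $K'+z$ stays at a fixed positive distance from $\partial K$. The mean of $\int_{\Gamma+z}\varphi$ is at most $C_\theta\int_K\varphi$ for $\varphi\geqslant0$. A segment of length $\ell$ meets $\Gamma+z$ with probability at most $C_\theta\ell$. A point lies within $C_0h$ of $\Gamma+z$ with probability at most $C_\theta h$.

By Markov's inequality we can therefore translate $T$ and $v$, keeping a fixed neighborhood of $K'$ covered, so that:

- $\|\nabla e\|_\Gamma=O(1)$ and $\|e\|_\Gamma=o(1)$;
- the edges of short triangles meet $\Gamma$ in $o(h^{-2})$ points;
- $O(h^{-1})$ vertices of $T$ lie within $C_0h$ of $\Gamma$;
- no vertex of $T$ lies on the three lines containing $\Gamma$.

*Step 2: new vertices.* Let $Z\subset\Gamma$ contain the vertices of $U$ on $\Gamma$ and the crossings with edges of short triangles. For each vertex of $T$ within $C_0h$ of $\Gamma$, add its nearest point on each side of $\Gamma$. Finally, within distance $C_1h$ of each corner of $\Gamma$, add the mirror images of these points in the angle bisector. This last device is related to the concentric shells of [21]. The constant $C_1$ is chosen so that a disk of diameter at most $C_0h$ meeting two sides lies within $C_1h$ of their common corner. We have $\#Z=o(h^{-2})$.

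Let $a,a'$ be consecutive points of $Z$. We claim that

$$\text{the closed disk with diameter }[a,a']\text{ contains no vertex of }T\text{ and no other point of }Z.\tag{17}$$

A vertex of $T$ in the disk would project onto a point of $Z$ strictly between $a$ and $a'$. If the disk contained a further point of $Z$ on another side, its distance from the common corner would lie strictly between those of $a$ and $a'$. Its mirror image would again be a point of $Z$ strictly between them. This proves (17).

Subdivide every triangle using its vertices and all points of $Z$ that it contains. In the short triangles, do this so that the pieces of $\Gamma$ become edges. This needs no further vertices, because every plane straight-line graph extends to a triangulation of its convex hull. The function $v$ is unchanged.

*Step 3: removal of the remaining crossings.* Let $W$ be the union of the long triangles. As long as an edge shared by two triangles in $W$ is not locally Delaunay, flip it and keep the nodal values. The process ends, since the integral of the interpolant of $|y|^2$ decreases strictly. Call the resulting function $\tilde v$.

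Outside $W$ we have $\tilde v=v$. By (F) and (16),

$$\|\nabla(\tilde v-q_A)\|_W\leqslant\|\nabla v\|_W+\|\nabla q_A\|_W\leqslant\|\nabla(v-q_A)\|_W+2\|\nabla q_A\|_W=\|\nabla(v-q_A)\|_W+o(h).\tag{18}$$

Every segment $[a,a']$ as above is now an edge. If it lies in a short triangle, this holds by Step 2. Otherwise the open segment meets no short triangle, so every edge it crosses is locally Delaunay. The interpolant of $\pi(y)=(y-a)\cdot(y-a')$ is then convex along $[a,a']$. It vanishes at both ends, and so is nonpositive on the segment. But by (17), $\pi$ is positive at all other vertices. The interpolant is thus positive on any edge crossing the open segment, and no such edge exists.

We have obtained a triangulation of $K'$ whose boundary vertices are exactly the points of $Z$. On $\Gamma$, the function $\tilde v$ is the interpolant of $v$ at $Z$.

*Step 4: the frame $K\setminus K'$.* Let $\psi$ be the piecewise affine interpolant of $e|_\Gamma$ at the vertices of $U$. By Step 1, $\psi$ is bounded in $H^1(\Gamma)$ and tends to zero in $L^2(\Gamma)$. So it tends to zero in $H^{1/2}(\Gamma)$.

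We extend $\psi$ to the frame with zero values on $\partial K$, and apply the Scott–Zhang operator [22], which is $H^1$-stable and preserves piecewise affine boundary values. This gives an extension $\tilde\psi$, piecewise affine on $U$, with $\|\nabla\tilde\psi\|_{K\setminus K'}\to0$. The function $w=I_Uq_A+h\tilde\psi$ satisfies

$$h^{-2}\|\nabla(w-q_A)\|^2_{K\setminus K'}\leqslant C\theta+o(1),\tag{19}$$

with $C$ independent of $\theta$.

The difference $\phi=\tilde v-w$ on $\Gamma$ vanishes at the vertices of $U$. Let $S\subset\Gamma$ be an edge of $U$, and denote tangential derivatives by primes. On $S$, the derivative $\tilde v'$ is a piecewise average of $v'$, and $w'$ is its mean. Hence $\|\phi'\|_S\leqslant h\|e'\|_S+Ch^{3/2}$, and $\|\phi'\|_\Gamma^2=O(h^2)$.

Let $c$ be the third vertex of the triangle of $U$ outside $K'$ with edge $S$. Join $c$ to the points of $Z\cap S$, and extend $\phi$ by

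$$\phi(c+t(y-c))=t\phi(y),\qquad y\in S,\ 0\leqslant t\leqslant1.$$

This extension is piecewise affine, vanishes on the other two sides, and has Dirichlet integral at most $Ch\|\phi'\|_S^2$. These integrals sum to $O(h^3)$. Adding the extensions to $w$ therefore preserves (19), and makes $w$ agree with $\tilde v$ on $\Gamma$.

*Step 5: conclusion.* We have built a pattern $\mathcal P$ of order $j$ on $K$, where $h=2^{-j}$, with

$$\tfrac12\#\mathcal P\leqslant\nu(T)+\#Z+C\theta h^{-2}+O(h^{-1}).$$

Here $T$ is the original triangulation. Together with (18) and (19), this gives

$$4^jE(\mathcal P,A)+\tfrac12 4^{-j}\#\mathcal P\leqslant\gamma|K|+C\theta+o(1).$$

Moving the interior vertices slightly makes their barycentric coordinates dyadic, with an arbitrarily small change of $E$. Then $\mathcal P^{2^l}\in\mathcal D_{j+l}(K)$ for large $l$. By (15), $\inf_jF_j(K,A)\leqslant\gamma+C\theta$, and $\theta$ was arbitrary. □

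**Theorem 1.** *We have $F_j(K,A)\to\Psi(A)$ locally uniformly in the nondegenerate triangle $K$ and the symmetric matrix $A$. The function $\Psi$ is continuous, and*

$$3^{-3/4}|\det A|^{1/2}\leqslant\Psi(A)\leqslant3^{-1/2}|\det A|^{1/2}.\tag{20}$$

*The lower bound is attained if $A$ is a multiple of the identity.*

**Remark 1.** We have no closed formula for $\Psi$ at the other invertible matrices, and we do not know whether lattice triangulations are optimal. Neither is needed below.

*Proof.* Lemma 1 gives $0\leqslant\Psi(A)\leqslant\lim_jF_j(K,A)$. By Lemmas 2–4, this limit is at most $(|\det A|/3)^{1/2}$, and at most $\Psi(A)$ if $A$ is invertible. This proves pointwise convergence for all $A$, and the upper bound.

As both an increasing and a decreasing limit of continuous functions, $\Psi$ is continuous. Dini's theorem gives locally uniform convergence.

By (7), each triangle $\tau$ of a pattern contributes to the minimum in (14) at least

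$$\tfrac12 4^j3^{-3/2}|\det A||\tau|^2+\tfrac12 4^{-j}\geqslant3^{-3/4}|\det A|^{1/2}|\tau|.$$

This gives the lower bound. If $A\neq0$ is a multiple of the identity and $K$ is equilateral, the interpolant of $q_A$ on $K$ gives equality throughout (7). For a suitable size of $K$, the value $F_0(K,A)$ then equals the lower bound. □

## 4 Lower bound

Set $\beta_f:=\int_\Omega\Psi(D^2x^*)$, so that $\alpha_f=\beta_f^2/4$.

**Lemma 5.** *We have $0<\beta_f<\infty$.*

*Proof.* By (8), $D^2x^*\in L^1(\Omega)$, so (20) gives finiteness.

If $\beta_f=0$, then $\det D^2x^*=0$ almost everywhere. Aleksandrov's estimate [23, Lemma 9.2] states that, for smooth $w$ on a bounded plane domain $O$,

$$\sup_O|w|\leqslant\sup_{\partial O}|w|+C\operatorname{diam}(O)\Big(\int_O|\det D^2w|\Big)^{1/2}.$$

By mollification it applies to $x^*$ on every $O\Subset\Omega$. Exhausting $\Omega$ gives $x^*=0$, which was excluded. □

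**Lemma 6.** *For every open $O\subset\Omega$,*

$$\liminf_{h\to0}\ h^{-2}\inf_{T,\ v\in S(T)}\Big(\tfrac12\|\nabla(v-x^*)\|_O^2+h^4\nu(T,O)\Big)\geqslant\int_O\Psi(D^2x^*),$$

*where $T$ runs over all triangulations of $\Omega$.*

*Proof.* Fix $j$ and $O'\Subset O$. Consider the open grid squares $Q$ of side $2^jh$ that meet $O'$. For small $h$ they lie in a fixed compact subset of $O$. Let $A_Q$ be the mean of $D^2x^*$ on $Q$. By Poincaré's inequality there is an affine function $a_Q$ with

$$\|\nabla(x^*-q_{A_Q}-a_Q)\|_Q\leqslant C2^jh\|D^2x^*-A_Q\|_Q.$$

Apply (13) to the restriction of $v-a_Q$ to $Q$. The triangle inequality gives

$$\Big(\tfrac12\|\nabla(v-x^*)\|_O^2+h^4\nu(T,O)\Big)^{1/2}\geqslant h\Big(\sum_Q|Q|G_j(A_Q)\Big)^{1/2}-C2^jh\Big(\sum_Q\|D^2x^*-A_Q\|_Q^2\Big)^{1/2}.$$

The right side does not depend on $T$ or $v$, and its last sum tends to zero. By continuity of $G_j$ and Fatou's lemma, the lower limit in the statement is at least $\int_{O'}G_j(D^2x^*)$. Let $j\to\infty$ and $O'\uparrow O$, and use monotone convergence. □

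Take $O=\Omega$, replace $h$ by $\sqrt t\,h$, and use (12). For every fixed $t>0$ we obtain, uniformly in $T$ and $v\in X(T)$,

$$h^{-2}\big(f(v)-f^*\big)+t^2h^2\dim X(T)\geqslant t\beta_f-o(1)\qquad(h\to0).\tag{21}$$

## 5 Gradient method

The method has one input, a small number $h>0$. Extend $g$ by zero, let $\Pi_hg$ be its piecewise average on a square grid of side $h^{1/6}$, and put

$$\omega:=h^{1/6}+\|g-\Pi_hg\|_{\mathbb R^2}.$$

Let $j$ be the largest positive integer with $\exp\exp\exp(j)\leqslant1/\omega$, or $j=1$ if there is none. Set

$$m:=\lceil2^{-j}h^{-1/3}\rceil,\qquad H:=2^jmh,\qquad r:=h^{1/2}.$$

As $h\to0$ we have

$$\omega\to0,\qquad j\to\infty,\qquad32^j\omega\to0,\qquad j\leqslant\ln\ln\ln(1/h),\qquad H\simeq h^{2/3}.\tag{22}$$

We call $K\in M_H$ *active* if $\operatorname{dist}(K,\partial\Omega)\geqslant1/j$. Let $\Omega_h$ be the union of the active triangles. Fix a continuous piecewise affine function $\eta\geqslant0$ with integral one and support in the unit disk. Put $\eta_K(y)=r^{-2}\eta((y-y_K)/r)$, where $y_K$ is the barycenter of $K$.

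---

**Algorithm 1: GM with optimal refinement**

Input: $h>0$. Set $X_0=X(M_H)$, $x_0=0$ and $k=0$.

(1) Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k-tP_k\nabla f(x_k))\leqslant f(x_k)-\frac t2\|P_k\nabla f(x_k)\|^2$.

(2) Set $x_{k+1}=x_k-t_kP_k\nabla f(x_k)$.

(3) If $\|P_k\nabla f(x_k)\|>H^2$, set $X_{k+1}=X_k$, increment $k$ and go to step (1). Otherwise set $n=k+1$.

(4) For each active $K$, compute $A_K=-\int\nabla x_n\otimes\nabla\eta_K$ and
$$\mathcal P_K\in\operatorname*{argmin}_{\mathcal P\in\mathcal D_j(K)}\Big(m^{-2}E(\mathcal P,A_K)+\tfrac12h^4m^2\#\mathcal P\Big).$$

(5) Subdivide each active $K$ by $\mathcal P_K^m$, and each other $K\in M_H$ uniformly into $(2^jm)^2$ triangles. Call the result $T$, and set $X_n=X(T)$.

(6) Return $x_{n+1}=x_n-P_n\nabla f(x_n)$.

---

The matrix $A_K$ is an average of the distributional Hessian of $x_n$, so it is symmetric. Every edge of $M_H$ is divided into $2^jm$ equal parts. Thus $T$ is conforming and $X_0\subset X_n$. By (6) and (14), the minimum in step (4) equals

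$$h^2|K|\,F_j(K/H,A_K).\tag{23}$$

**Lemma 7.** *We have $n\leqslant C\ln(1/h)$ and $\|x_n-x^*\|\leqslant CH$. With $d:=\|x^*-P_nx^*\|$,*

$$f(x_{n+1})-f^*\leqslant\tfrac12d^2+C\big(Hd^2+H^2d+H^4\big).\tag{24}$$

*Proof.* Let $x_H$ minimize $f$ on $X_0$. The iterates and the trial points of step (1) stay in a bounded set independent of $h$. On a ball containing this set, $\nabla f$ is $L$-Lipschitz for some $L\geqslant1$. Hence $t_k\geqslant1/(2L)$.

Strong convexity gives $f(x_k)-f(x_H)\leqslant\frac12\|P_0\nabla f(x_k)\|^2$. So each step multiplies $f(x_k)-f(x_H)$ by at most $1-1/(2L)$. This bounds $n$, and the stopping test yields $\|x_n-x_H\|\leqslant H^2$.

For $\varphi\in X_0$ we have $\langle\nabla f(P_0x^*),\varphi\rangle=\int(b(P_0x^*)-b(x^*))\varphi$. Strong convexity, (11) and (10) give $\|x_H-P_0x^*\|\leqslant CH^2$. Using (10) again,

$$\|x_n-x^*\|\leqslant CH,\qquad\|x_n-x^*\|_\Omega\leqslant CH^2.$$

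For $\varphi\in X_n$, step (6) gives

$$\langle x_{n+1}-P_nx^*,\varphi\rangle=\int_\Omega(b(x^*)-b(x_n))\varphi,$$

so $\|x_{n+1}-P_nx^*\|\leqslant CH^2$ by (11). It follows that $\|x_{n+1}-x^*\|^2\leqslant d^2+CH^4$ and, by (10), that $\|x_{n+1}-x^*\|_\Omega\leqslant C(Hd+H^2)$. Now (24) follows from (12). □

**Lemma 8.** *Let $A_h=A_K$ on each active $K$, and $A_h=0$ elsewhere. For small $h$,*

$$\|A_h-D^2x^*\|_{\Omega_h}\leqslant C\omega.$$

*Proof.* Let $A_K^*=\int\eta_KD^2x^*$. We have $\|\nabla\eta_K\|_{\mathbb R^2}^2\leqslant Cr^{-4}$, and the triangles whose barycenter lies within $r$ of a given point have total area at most $Cr^2$. By Lemma 7,

$$\sum_{K\text{ active}}|K||A_K-A_K^*|^2\leqslant Cr^{-2}\|x_n-x^*\|^2\leqslant Ch^{1/3}.$$

Write $\Delta_zw=w(\cdot+z)-w$. Jensen's inequality gives

$$\sum_{K\text{ active}}\|A_K^*-D^2x^*\|_K^2\leqslant C\sup_{|z|\leqslant2r}\|\Delta_zD^2x^*\|^2_{\Omega_h}.$$

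Split $x^*=w_1+w_2$, where $w_1$ is the logarithmic potential of $\zeta=(g-b(x^*))1_\Omega$. The function $w_2$ is bounded and harmonic in $\Omega$. Hence $\|\Delta_zD^2w_2\|_{\Omega_h}\leqslant Cj^3r\leqslant Ch^{1/6}$.

By Plancherel's theorem, $\|\Delta_zD^2w_1\|_{\mathbb R^2}=\|\Delta_z\zeta\|_{\mathbb R^2}$. Since $x^*$ is bounded, $b(x^*)-b(0)\in H^1_0(\Omega)$. So the term $b(x^*)1_\Omega$ contributes at most $Cr^{1/2}$. Finally,

$$\|\Delta_zg\|_{\mathbb R^2}\leqslant2\|g-\Pi_hg\|_{\mathbb R^2}+C\big(r/h^{1/6}\big)^{1/2}\|g\|_\Omega\leqslant C\omega.\qquad\square$$

**Lemma 9.** *The triangulation $T$ of Algorithm 1 satisfies*

$$\tfrac12\|x^*-P_nx^*\|^2+\tfrac12h^4\#T\leqslant(\beta_f+o(1))\,h^2.$$

*Proof.* On an active $K$, let $v_K$ be the minimizer defining $E(\mathcal P_K^m,A_K)$, and set

$$v=v_K+I_T(x^*-q_{A_K}).$$

On the other triangles of $M_H$, set $v=I_Tx^*$. At all vertices of $T$ on edges of $M_H$ we have $v=x^*$. Hence $v\in X_n$.

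*Inactive triangles.* A triangle $\tau\in T$ in an inactive $K$ has diameter $\simeq h\rho_K^{3/4}$. If $K$ touches no corner, then $(\operatorname{diam}\tau)^2/\rho_\tau\leqslant Ch^2$. If it does, this quotient is at most $C\operatorname{diam}\tau\leqslant ChH^3\leqslant Ch^2$. By (9), the inactive triangles contribute to $\frac12\|x^*-v\|^2+\frac12h^4\#T$ at most

$$Ch^2\int_{\Omega\setminus\Omega_h}\big(\rho|D^2x^*|^2+\rho^{-3/2}\big)=o(h^2).\tag{25}$$

*Active triangles.* On an active $K$ we have

$$x^*-v=(q_{A_K}-v_K)+(1-I_T)(x^*-q_{A_K}).$$

A triangle $\tau$ of $\mathcal P_K^m$ has diameter at most $\operatorname{diam}(K)/m\leqslant C2^jh$ and area at least $16^{-j}|K|/m^2$. Thus $(\operatorname{diam}\tau)^2/|\tau|\leqslant C16^j$. The usual interpolation estimate, Lemma 8 and (22) give

$$\Big(\sum_{K\text{ active}}\|\nabla(1-I_T)(x^*-q_{A_K})\|_K^2\Big)^{1/2}\leqslant C32^jh\,\|D^2x^*-A_h\|_{\Omega_h}=o(h).\tag{26}$$

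Let $\Phi_h=F_j(K/H,A_K)$ on each active $K$, and $\Phi_h=0$ elsewhere. By (15) and (23),

$$\sum_{K\text{ active}}\Big(\tfrac12\|\nabla(q_{A_K}-v_K)\|_K^2+\tfrac12h^4\#\mathcal P_K^m\Big)\leqslant h^2\int_\Omega\Phi_h.\tag{27}$$

The triangles $K/H$ are shape regular with diameter $\simeq\rho_K^{3/4}$. For $K$ meeting a fixed compact subset of $\Omega$, they stay in a compact family of nondegenerate triangles, up to translation. Theorem 1 and Lemma 8 therefore show that $\Phi_h\to\Psi(D^2x^*)$ in measure.

From $F_j\leqslant F_0$ we get

$$0\leqslant\Phi_h\leqslant C\big(\rho|A_h|^2+\rho^{-3/2}\big).$$

The right side converges in $L^1(\Omega)$, by (8) and Lemma 8. Vitali's theorem gives $\int_\Omega\Phi_h\to\beta_f$. We conclude by combining (25)–(27) with $\|x^*-P_nx^*\|\leqslant\|x^*-v\|$. □

**Theorem 2.** *Let $f$ be given by (1)–(2) on a bounded Lipschitz polygon, with $x^*\neq0$. Let $\varepsilon_h:=f(x_{n+1})-f^*$ be the error of Algorithm 1. Then, as $h\to0$,*

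$$h^{-2}\varepsilon_h\to\frac{\beta_f}2,\qquad h^2\dim X_n\to\frac{\beta_f}2,\qquad\varepsilon_h\sum_{k=0}^n\dim X_k\to\alpha_f.$$

*Steps (4) and (5) need $O(\dim X_n)$ arithmetic operations.*

**Remark 2.** As in [1], the projections $P_k$ and the integrals of the data are taken to be exact. The fine space is used once, for one linear Poisson problem. We make no claim on the arithmetic cost of that solve.

*Proof.* By Lemma 9, $d=O(h)$. Since $H^2\simeq h^{4/3}$, the remainder in (24) is $o(h^2)$. With $\dim X_n\leqslant\frac12\#T$ we obtain

$$h^{-2}\varepsilon_h+h^2\dim X_n\leqslant\beta_f+o(1).$$

Let $(a_0,a_2)$ be a limit point of the two terms on the left. By (21), $a_0-t\beta_f+t^2a_2\geqslant0$ for all $t>0$. By the last display, equality holds at $t=1$. The derivative therefore vanishes there, and $a_0=a_2=\beta_f/2$.

The coarse steps contribute $n\dim X_0\leqslant Ch^{-4/3}\ln(1/h)=o(h^{-2})$ to the work. This proves the three limits.

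The support of each $\eta_K$ meets $O(j^{3/2}r^2/H^2)$ triangles of $M_H$. So all $A_K$ are computed in $O(j^{3/2}h^{-5/3})$ operations. A pattern in $\mathcal D_j(K)$ is a graph on $O(16^j)$ prescribed points. Exhaustive search thus costs at most $\exp(C\,256^j)=h^{-o(1)}$ operations for each of the $O(h^{-4/3})$ triangles. Writing down $T$ costs $O(\#T)=O(h^{-2})$, by Lemma 9. □

**Theorem 3.** *Under the assumptions of Theorem 2, and with $\varepsilon(N)$ and $N(\varepsilon)$ taken over all triangulations of $\Omega$,*

$$\lim_{N\to\infty}N\varepsilon(N)=\alpha_f,\qquad\lim_{h\to0}\frac1{N(\varepsilon_h)}\sum_{k=0}^n\dim X_k=1.$$

*Moreover,*

$$0<\frac1{12\sqrt3}\Big(\int_\Omega|\det D^2x^*|^{1/2}\Big)^2\leqslant\alpha_f\leqslant\frac1{12}\Big(\int_\Omega|\det D^2x^*|^{1/2}\Big)^2<\infty.$$

*Proof.* Inequality (21) with $t=1$ and $h^2=\beta_f/(2N)$ gives $N\varepsilon(N)\geqslant\beta_f^2/4-o(1)$.

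For $\delta>0$, run Algorithm 1 with $h^2=(1+\delta)\beta_f/(2N)$. By Theorem 2, $\dim X_n\leqslant N$ for large $N$, and $N\varepsilon_h\to(1+\delta)\alpha_f$. This proves the first limit.

It follows that $\varepsilon N(\varepsilon)\to\alpha_f$ as $\varepsilon\to0$, and Theorem 2 gives the second limit. The bounds follow from (20) and Lemma 5. □

The last theorem shows that error equidistribution is necessary for optimality, in the sense of weak limits. It is a plane counterpart of the optimal mesh distribution of [9].

**Theorem 4.** *Under the assumptions of Theorem 2, let $v_i\in X(T_i)$ satisfy $N_i:=\dim X(T_i)\to\infty$ and $N_i(f(v_i)-f^*)\to\alpha_f$. Then both probability measures*

$$\frac1{N_i}\sum_{z\text{ interior vertex of }T_i}\delta_z\qquad\text{and}\qquad\frac{|\nabla(v_i-x^*)|^2}{\|v_i-x^*\|^2}\,dy$$

*converge weakly on $\overline\Omega$ to $\beta_f^{-1}\Psi(D^2x^*)\,dy$.*

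*Proof.* Let $h_i^2=\beta_f/(2N_i)$ and $\mathcal M=\Psi(D^2x^*)\,dy$. Let $\mathcal E$ and $\mathcal N$ be weak limits, along a subsequence, of

$$\tfrac12h_i^{-2}|\nabla(v_i-x^*)|^2dy\qquad\text{and}\qquad h_i^2\sum_z\delta_z.$$

By (12) and the choice of $h_i$, each has mass at most $\beta_f/2$.

Apply Lemma 6 with $h=\sqrt t\,h_i$ to shrinking neighborhoods in $\Omega$ of a compact set. This gives $\mathcal E+t^2\mathcal N\geqslant t\mathcal M$ on compact sets, and hence as measures, for every $t>0$.

For $t=1$, comparison of the total masses forces equality. On each Borel set, the polynomial $\mathcal E-t\mathcal M+t^2\mathcal N$ therefore has its minimum, zero, at $t=1$. Hence $\mathcal E=\mathcal N=\mathcal M/2$. The limits do not depend on the subsequence, and normalization gives the claim. □
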